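\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\cadlag}{c\`adl\`ag}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\op}[1]{{}^{o}#1}
\newcommand{\pp}[1]{{}^{p}#1}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\begin{document}
\title{Pathwise conjugation of integral functionals of \cadlag\ processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article gives a short proof of the conjugate and subdifferential formulas of Perkki\"o and Trevi\~no-Aguilar for convex integral functionals of adapted \cadlag\ processes. The conjugate is shown to equal the expectation of the pathwise conjugate without any time regularity of the integrands. The formulas then follow from one elementary lemma on pasting deterministic paths. The proof works under weaker hypotheses and determines exactly when the functional is lower semicontinuous.
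\end{abstract}

\section{Introduction}

Let $(\Omega,\F,(\F_t),P)$ be a complete filtered probability space with the usual hypotheses, and let $T\in(0,\infty]$. On a linear space $\D$ of adapted $\reals^d$-valued \cadlag\ processes on $[0,T]$, consider the sum $\hat F=F+\tilde F$ of
\[
F(y)=E\int h(y)d\mu+\delta_{\D(S)}(y),\qquad
\tilde F(y)=E\int \tilde h(y_-)d\tilde\mu+\delta_{\D_l(\tilde S)}(y_-).
\]
Here $h,\tilde h$ are convex normal integrands and $\mu,\tilde\mu$ are nonnegative random measures. The indicator terms require that, almost surely, $y_t\in S_t:=\cl\dom h_t$ and $y_{t-}\in\tilde S_t:=\cl\dom\tilde h_t$ for all $t$. Processes are paired with random measures through
\[
\langle y,(u,\tilde u)\rangle=E\left[\int ydu+\int y_-d\tilde u\right].
\]

Perkki\"o and Trevi\~no-Aguilar \cite[Theorems 13 and 14]{pt} found integral formulas for the conjugates of $\hat F$ and $F$, and a pointwise description of $\partial\hat F$. (All references to and comparisons with \cite{pt} concern the arXiv version of December 2018.) We prove these results as Theorems~\ref{thm:main} and~\ref{thm:second} below. The proof rests on the identity
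\begin{equation}\label{eq:key}
\hat F^*(u,\tilde u)=E\hat f^*(u,\tilde u),
\end{equation}
where $\hat f$ is the functional on paths whose expectation is $\hat F$.

In \cite{pt}, the terms $F$ and $\tilde F$ are optimized separately. The two resulting adapted processes are then pasted along announcing sequences, with a Borel--Cantelli argument to keep the paths \cadlag. With \eqref{eq:key}, the pasting is done for a fixed $\omega$ and need not be adapted or even measurable. The same goes for the Lebesgue decompositions of $u$ and $\tilde u$.

Section~\ref{sec:pre} states the textbook results that we use. Section~\ref{sec:det} contains the pasting lemma and computes $\hat f^*$. Formulas of this kind originate in \cite{roc71} for continuous functions. The lemma is an elementary substitute for the interchange theorem of Bouchitt\'e and Valadier \cite{bv}, on which \cite{pt} relies. The device of changing a path just before the atoms of a measure comes from the proofs of \cite[Theorems 11 and 14]{pt}, and the second of these already applies it to fixed paths in an intermediate step. A Lindel\"of argument for \cadlag\ selections is also used in \cite[Proposition 10]{pt23}.

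Section~\ref{sec:meas} proves that the constraints are measurable. This is \cite[Theorem 7]{pt}, where the proof constructs random times from the constraint sets. We use the jump times of the path instead.

Section~\ref{sec:proc} proves \eqref{eq:key}. The scheme of selecting a nonadapted process and projecting it is that of Pennanen and Perkki\"o \cite{ppreg}, and it is followed in \cite{pt} too. We apply it to both terms at once. One lemma on affine minorants, related to the duality arguments in \cite[Lemmas 12 and 22]{pt}, gives both Jensen's inequality and lower semicontinuity. The projection theory of set-valued processes \cite{kp} is not needed.

Section~\ref{sec:main} derives the main results. One assertion of \cite{pt} needs a qualification. In the generality stated there, $\hat F$ is lower semicontinuous only if its conjugate is finite somewhere on the chosen dual space. This is automatic for a Banach space paired with its dual, but it can fail otherwise; see Example~\ref{ex}. We show that it is also sufficient. The conjugate and subdifferential formulas hold without it.

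\section{Normal integrands and projections}\label{sec:pre}

This section fixes notation and lists the results taken from the literature. The interval $[0,T]$ is compact also when $T=\infty$, so after a deterministic time change we may assume $T=1$.

For a convex function $q$, we write $q^*$ for its conjugate, $\partial q$ for its subdifferential and $\dom q=\{q<\infty\}$. The indicator $\delta_C$ is $0$ on $C$ and $+\infty$ elsewhere, and $\sigma_C=\delta_C^*$. A \emph{convex normal integrand} is a family of proper lower semicontinuous convex functions on $\reals^d$ whose epigraphs depend measurably on a parameter. We use the basic facts of \cite[Chapter 14]{rw}: such an integrand $q$ is jointly measurable, $\inf_xq(x)$ is measurable, and both $\delta_{\cl\dom q}$ and the sum of $q$ with a finite convex measurable integrand are normal. If $q\ge0$, its \emph{Moreau envelopes}
\[
q^n(x)=\inf_{x'}\{q(x')+n|x-x'|^2\}
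\]
are thus measurable in the parameter. They are finite, nonnegative, convex and continuously differentiable in $x$, and they increase to $q$ \cite[Theorems 1.25 and 2.26]{rw}.

Let $D$ be the space of \cadlag\ functions $z:[0,T]\to\reals^d$, with $z_{0-}:=0$ and supremum norm $\|z\|$, and let $D_l=\{z_-\mid z\in D\}$. The $\sigma$-algebra $\B(D)$ generated by the evaluations is the Borel $\sigma$-algebra of a Polish topology \cite[Section 12]{bil}. Let $M$ be the space of $\reals^d$-valued Borel measures on $[0,T]$, and $\tilde M$ the subspace of purely atomic ones. A random measure $u$ is \emph{optional} or \emph{predictable} if the process $u([0,t])$ is. We write $L^\infty(D)$ for the bounded measurable \cadlag\ processes and $\D^\infty$ for the adapted ones among them.

We need three classical theorems.
\begin{itemize}
\item \emph{Projection and selection} \cite[Theorems III.22 and III.23]{cv}. If $X$ is Polish and $G\in\F\otimes\B(X)$, then the projection of $G$ on $\Omega$ belongs to $\F$, and $G$ has a measurable selection on that set. In particular, the supremum over $X$ of a jointly measurable function is $\F$-measurable.
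\item \emph{Section} \cite[IV.84--85]{dm78}. An optional (predictable) set that is not evanescent contains the graph of a stopping time (predictable time) $\tau$ with $P(\tau\le T)>0$.
\item \emph{Optional projection} \cite[VI.47 and VI.57]{dm82}. For $w\in L^\infty(D)$, the optional projection $\op w$ belongs to $\D^\infty$. If $u$ is optional and $\tilde u$ is predictable, both of integrable variation, then $E\int wdu=E\int\op wdu$ and $E\int w_-d\tilde u=E\int\pp{(w_-)}d\tilde u$.
\end{itemize}
The predictable projection here satisfies $\pp{(w_-)}=(\op w)_-$; see \cite[Lemma 4]{ppdual}. Indeed, if $(\tau_n)$ announces a predictable time $\tau$ with values in $(0,T]$, then $\op w_{\tau_n}=E[w_{\tau_n}|\F_{\tau_n}]$ tends to $E[w_{\tau-}|\F_{\tau-}]$. Hence
\begin{equation}\label{eq:proj}
\langle \op w,(u,\tilde u)\rangle=\langle w,(u,\tilde u)\rangle.
\end{equation}

\section{Conjugates on \cadlag\ functions}\label{sec:det}

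This section is deterministic. Let $\mu$ and $\tilde\mu$ be finite nonnegative measures on $[0,T]$, with $\tilde\mu$ purely atomic. Let $h$ be a convex normal integrand with $h_t(x)\ge v_t\cdot x-\alpha_t$ for some $\mu$-integrable $v$ and $\alpha$, and let $\tilde h$ satisfy the same condition for $\tilde\mu$. Measurability of $\tilde h$ in $t$ plays no role here, because $\tilde h$ is only integrated against purely atomic measures. Put $S_t=\cl\dom h_t$ and $D(S)=\{z\in D\mid z_t\in S_t\ \forall t\}$, and define $\tilde S$ and $D_l(\tilde S)$ correspondingly. For $z\in D$, let
\[
f(z)=\int h(z)d\mu+\delta_{D(S)}(z),\qquad
\tilde f(z)=\int\tilde h(z_-)d\tilde\mu+\delta_{D_l(\tilde S)}(z_-).
\]
The conjugate of $\hat f=f+\tilde f$ at $(u,\tilde u)\in M\times\tilde M$ is
\[
\hat f^*(u,\tilde u)=\sup_{z\in D}\left\{\int zdu+\int z_-d\tilde u-\hat f(z)\right\}.
\]

Let $u=u^a+u^s$ be the Lebesgue decomposition with respect to $\mu$, and set
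\[
J_{h^*}(u)=\int h^*(du^a/d\mu)d\mu+\int\sigma_S(du^s/d|u^s|)d|u^s|.
\]
This is the functional of \cite{pt}, since $\sigma_S$ is the recession function of $h^*$ \cite[Theorem 13.3]{roc70}. Put $\nu=\mu+|u^s|$, choose a $\mu$-null Borel set $N$ that carries $u^s$, and define
\[
g_t(x)=x\cdot(du/d\nu)_t-
\begin{cases}
h_t(x)&\text{if }t\notin N,\\
\delta_{S_t}(x)&\text{if }t\in N.
\end{cases}
\]
For $z\in\dom f$, the function $g(z)$ is $\nu$-integrable, and
\begin{equation}\label{eq:g}
\int zdu-f(z)=\int g(z)d\nu,\qquad J_{h^*}(u)=\int\sup_xg(x)\,d\nu.
\end{equation}
Define $J_{\tilde h^*}(\tilde u)$, $\tilde\nu$ and $\tilde g$ from $\tilde h$, $\tilde\mu$ and $\tilde u$ in the same way. The measure $\tilde\nu$ is purely atomic, and \eqref{eq:g} holds for these objects with $z_-$ in the integrals.

The following lemma says that values and left limits can be optimized independently of each other.

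\begin{lemma}\label{lem:paste}
For every nonempty countable set $Z\subset\dom\hat f$,
\[
\hat f^*(u,\tilde u)\ge\int\sup_{z\in Z}g(z)\,d\nu+\int\sup_{z\in Z}\tilde g(z_-)\,d\tilde\nu.
\]
\end{lemma}
\begin{proof}
By monotone convergence, we may assume $Z=\{z^1,\dots,z^n\}$. Let $i(t)$ and $\tilde\imath(t)$ be the first indices at which the two maxima are attained at time $t$, and let $\eta>0$. The intervals $[s,T]$ generate the Borel sets, so there is a right-continuous step function $j:[0,T]\to\{1,\dots,n\}$ with $\nu(j\ne i)<\eta$.

Choose a finite set $Q\subset(0,T]$ with $\tilde\nu((0,T]\setminus Q)<\eta$. For each $s\in Q$, redefine $j$ as $\tilde\imath(s)$ on $[s-r,s)$. These intervals decrease to the empty set as $r\downarrow0$. For small $r$, they are therefore disjoint subsets of $[0,T]$, and we still have $\nu(j\ne i)<\eta$.

The path $z_t:=z^{j(t)}_t$ is \cadlag, with $z_{t-}=z^{j(t-)}_{t-}$ for $t>0$, and all paths have the same left limit at $0$. Thus $z\in\dom\hat f$. It attains the first maximum outside a set of $\nu$-measure less than $\eta$, and the second outside a set of $\tilde\nu$-measure less than $\eta$. On these sets, the errors are bounded by the integrable functions $2\max_k|g(z^k)|$ and $2\max_k|\tilde g(z^k_-)|$. Since $\hat f^*(u,\tilde u)\ge\int g(z)d\nu+\int\tilde g(z_-)d\tilde\nu$ by \eqref{eq:g}, it remains to let $\eta\to0$.
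\end{proof}

\begin{theorem}\label{thm:det}
Let $K=\dom\hat f$ be nonempty. If $\{z_t\mid z\in K\}$ is dense in $S_t$ for $\nu$-a.e.\ $t$, and $\{z_{t-}\mid z\in K\}$ is dense in $\tilde S_t$ for $\tilde\nu$-a.e.\ $t$, then
\[
\hat f^*(u,\tilde u)=J_{h^*}(u)+J_{\tilde h^*}(\tilde u).
\]
\end{theorem}
\begin{proof}
The inequality $\le$ follows from \eqref{eq:g}. For the converse, fix an open ball $B\subset\reals^d$ and consider the sets $U_z=\{t\mid z_t\in B\}$, $z\in K$. The union $O$ of their interiors is covered by countably many of them. By right-continuity, every other point of $\bigcup_zU_z$ is $T$ or the left endpoint of a component of $O$. So countably many $U_z$ cover the whole union.

Letting $B$ run through a countable base, we obtain a countable $Z\subset K$ such that $\{z_t\mid z\in Z\}$ is dense in $S_t$ for $\nu$-a.e.\ $t$. After adding countably many paths for each atom of $\tilde\nu$, we also have $\{z_{t-}\mid z\in Z\}$ dense in $\tilde S_t$ for $\tilde\nu$-a.e.\ $t$.

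The concave function $g_t$ is finite and continuous on the relative interior of $S_t$, and its supremum there is $\sup_xg_t(x)$ \cite[Theorem 10.1 and Corollary 7.3.1]{roc70}. Its supremum over any dense subset of $S_t$ is therefore $\sup_xg_t(x)$. The same holds for $\tilde g_t$, so Lemma~\ref{lem:paste} gives the inequality $\ge$.
\end{proof}

\section{Measurability of the pathwise functionals}\label{sec:meas}

From now on, the data of Section~\ref{sec:det} depend on $\omega$. The measures are random measures, and the integrands are normal with respect to $\F\otimes\B([0,T])$.

\begin{lemma}\label{lem:meas}
The functions $f$, $\tilde f$ and $(\omega,z)\mapsto\int zdu+\int z_-d\tilde u$ are $\F\otimes\B(D)$-measurable.
\end{lemma}
\begin{proof}
By one-sided continuity, $z_t$ and $z_{t-}$ are jointly measurable in $(t,z)$. All the integrals are thus measurable by Fubini's theorem for kernels, and only the constraints remain.

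Let $s_k:D\to[0,T]$, $k\in\mathbb N$, be measurable maps whose values at $z$ include $0$ and all jump times of $z$. For instance, take $0$ and, for all $i$ and $j$, the time of the $i$th jump larger than $1/j$, or $T$ if there is none. We claim that $z\in D(S(\omega))$ if and only if
\begin{enumerate}
\item $z_{s_k(z)}\in S_{s_k(z)}(\omega)$ for all $k$, and
\item $\sup_{t\in I}\dist(x,S_t(\omega))\le\sup_{t\in I}|x-z_t|$ for all $x\in\mathbb Q^d$ and all $I$ in a countable base of relatively open intervals of $[0,T]$.
\end{enumerate}
Necessity is clear. Conversely, condition 1 covers the jump times. At a continuity point $t$, shrinking $I$ to $t$ in condition 2 gives $\dist(x,S_t(\omega))\le|x-z_t|$, and letting $x\to z_t$ gives $z_t\in S_t(\omega)$.

Condition 1 defines a measurable set, because $S$ has a measurable graph. In condition 2, the left side is a measurable function of $\omega$ by the projection theorem. The right side is a measurable function of $z$, since rational $t$ suffice. The same argument, with $z_-$ and $\tilde S$ in place of $z$ and $S$ and the same times $s_k(z)$, handles the other constraint.
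\end{proof}

\section{Reduction from processes to paths}\label{sec:proc}

This section proves \eqref{eq:key}. Let $\D$ be any linear space of adapted \cadlag\ processes that contains $\D^\infty$. Let $\N$ consist of all $M\times\tilde M$-valued random pairs $(u,\tilde u)$, with $u$ optional and $\tilde u$ predictable, such that
\[
E\left[\int|y|d|u|+\int|y_-|d|\tilde u|\right]<\infty\qquad\forall y\in\D.
\]
Write $\M^\infty$ for the optional random measures of essentially bounded total variation, and $\tilde\M^\infty$ for the predictable purely atomic ones. We fix a linear space $\hat\M$ with
\[
\hat\M^\infty:=\M^\infty\times\tilde\M^\infty\subset\hat\M\subset\N
\]
and give $\D$ and $\hat\M$ topologies compatible with the pairing. This is the setting of \cite[Section 6]{pt}, except that $\D$ need not be solid or max-stable. Taking $y$ constant shows that elements of $\N$ have integrable variation, apart from the irrelevant mass $\tilde u(\{0\})$. So \eqref{eq:proj} holds on $\N$.

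\begin{assumption}\label{ass:basic}
The integrand $h$ and the measure $\mu$ are optional, $\tilde h$ and $\tilde\mu$ are predictable, and $\tilde\mu$ is purely atomic. Outside an evanescent set,
\[
h(x)\ge v\cdot x-\alpha,\qquad\tilde h(x)\ge\tilde v\cdot x-\tilde\alpha\qquad\forall x\in\reals^d,
\]
where $v$ is optional, $\tilde v$ is predictable, $(v\mu,\tilde v\tilde\mu)\in\N$, and $\alpha,\tilde\alpha$ are nonnegative measurable processes with $E[\int\alpha d\mu+\int\tilde\alpha d\tilde\mu]<\infty$.
\end{assumption}

Under this assumption, $F(z)=Ef(z)$, $\tilde F(z)=E\tilde f(z)$ and $\hat F(z)=E\hat f(z)$ are well defined for all $z\in\D+L^\infty(D)$, adapted or not. They are convex and never equal $-\infty$. Their domains, and the suprema that define their conjugates, are always taken in $\D$. The conjugates make sense on all of $\N$.

\begin{lemma}\label{lem:minor}
Under Assumption~\ref{ass:basic}, for every $y\in\D$ and every real $c<F(y)$, there is $u\in v\mu+\M^\infty$ such that
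\[
F(z)\ge c+\langle z-y,(u,0)\rangle\qquad\forall z\in\D+L^\infty(D).
\]
The same holds for $\tilde F$, with $(0,\tilde u)$ in place of $(u,0)$ and $\tilde u\in\tilde v\tilde\mu+\tilde\M^\infty$.
\end{lemma}
\begin{proof}
The process $h^*(v)^+$ is optional and at most $\alpha$. Replacing $h(x)$ by $h(x)-v\cdot x+h^*(v)^+$, we may assume that $h\ge0$ and $v=0$.

If $y\in D(S)$ almost surely, let $q=h$ and $\theta=\mu$. Otherwise, the section theorem gives a stopping time $\tau$ with $P(\tau\le T)>0$ and $y_\tau\notin S_\tau$ on $\{\tau\le T\}$. In that case, let $q=\delta_S$, and let $\theta$ be the unit mass at $\tau$ on $\{\tau\le T\}$ and zero elsewhere. In both cases,
\[
F(z)\ge E\int q(z)d\theta\quad\text{for all $z$, with equality at $z=y$.}
\]
By monotone convergence, some Moreau envelope satisfies $E\int q^n(y)d\theta>c$. The process $b=\nabla q^n(y)$ is optional. For large $m$, the optional set
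\[
A=\{(\omega,t)\mid |b_t|+\theta([0,t])\le m\}
\]
satisfies $E\int 1_Aq^n(y)d\theta>c$. Since $q\ge q^n\ge0$ and $q^n$ is convex,
\[
q(z)\ge1_A\big[q^n(y)+b\cdot(z-y)\big].
\]
Integration gives the claim with $u=1_Ab\,\theta$, whose total variation is at most $m^2$.

For $\tilde F$, use $y_-$, $z_-$ and the predictable section theorem. Then $q$, $\theta$, $b$ and $A$ are predictable, and $\theta$ is purely atomic.
\end{proof}

\begin{theorem}\label{thm:red}
Under Assumption~\ref{ass:basic}, if $\dom\hat F\ne\emptyset$, then
\[
\hat F^*(u,\tilde u)=E\hat f^*(u,\tilde u)\qquad\forall(u,\tilde u)\in\N.
\]
\end{theorem}
\begin{proof}
Let $\phi(z)=\int zdu+\int z_-d\tilde u-\hat f(z)$. By Lemma~\ref{lem:meas} and the projection theorem, $\hat f^*(u,\tilde u)=\sup_{z\in D}\phi(z)$ is a random variable. The inequality $\le$ is then clear.

Fix $\bar y\in\dom\hat F$. Given $w\in L^\infty(D)$, apply Lemma~\ref{lem:minor} with $y=\bar y+\op w\in\D$ and $z=\bar y+w$. The linear terms vanish by \eqref{eq:proj}, so $F(y)\le F(z)$ and $\tilde F(y)\le\tilde F(z)$. Using \eqref{eq:proj} once more, we get
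\begin{equation}\label{eq:jensen}
\hat F^*(u,\tilde u)\ge E\phi(\bar y+\op w)\ge E\phi(\bar y+w).
\end{equation}
The random variables
\[
p_n=\sup\{\phi(\bar y+w)\mid w\in D,\ \|w\|\le n\}
\]
are finite by Assumption~\ref{ass:basic}. They dominate the integrable variable $\phi(\bar y)$ and increase to $\hat f^*(u,\tilde u)$. The selection theorem gives $w^n\in L^\infty(D)$ with $\phi(\bar y+w^n)\ge p_n-1/n$. By \eqref{eq:jensen}, $\hat F^*(u,\tilde u)\ge Ep_n-1/n$, and monotone convergence finishes the proof.
\end{proof}

\section{Conjugates and subdifferentials on \cadlag\ processes}\label{sec:main}

This section combines Theorem~\ref{thm:red} with Section~\ref{sec:det} to obtain the main results.

\begin{assumption}\label{ass:dense}
Almost surely, for all $t$,
\[
S_t=\cl\{z_t\mid z\in\dom f\},\qquad\tilde S_t=\cl\{z_{t-}\mid z\in\dom\tilde f\}.
\]
\end{assumption}

\begin{assumption}\label{ass:comp}
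The set $\dom\hat F$ is nonempty and, for every $(u,\tilde u)\in\hat\M$,
\begin{align*}
F^*(u,0)&=\sup_{y\in\dom\hat F}\left\{E\int ydu-F(y)\right\},\\
\tilde F^*(0,\tilde u)&=\sup_{y\in\dom\hat F}\left\{E\int y_-d\tilde u-\tilde F(y)\right\}.
\end{align*}
\end{assumption}

Assumptions~\ref{ass:basic}--\ref{ass:comp} follow from the hypotheses of \cite[Theorem 13]{pt}, which are Assumptions 3, 4 and 6 there. Our Assumption~\ref{ass:basic} collects their measurability, atomicity and lower bound conditions. They also require that, almost surely,
\begin{equation}\label{eq:pt}
S_t=\cl\{z_t\mid z\in D(S)\}\ \ \forall t,\qquad \dom f\text{ is uniformly dense in }D(S),
\end{equation}
together with the counterpart for $\tilde h$ on $D_l$. This implies Assumption~\ref{ass:dense}. Finally, the two approximation properties in their Assumption 6, applied to $-(u,\tilde u)$, are the two identities in Assumption~\ref{ass:comp}.

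We first treat the two terms separately. The second assertion of the next lemma is needed only for the statements on lower semicontinuity.

\begin{lemma}\label{lem:one}
Suppose that Assumption~\ref{ass:basic} and the first identity of Assumption~\ref{ass:dense} hold, and that $\dom F\ne\emptyset$. Then $F^*(u,0)=EJ_{h^*}(u)$ for all $(u,0)\in\N$. If this is finite at some $u^0$, then
\begin{equation}\label{eq:bidual}
F(y)=\sup_{u\in u^0+\M^\infty}\left\{E\int ydu-EJ_{h^*}(u)\right\}\qquad\forall y\in\D.
\end{equation}
The corresponding statements hold for $\tilde F$.
\end{lemma}
\begin{proof}
For the first assertion, apply Theorems~\ref{thm:red} and~\ref{thm:det} with $\tilde h$, $\tilde\mu$ and $\tilde u$ all zero.

This gives $\ge$ in \eqref{eq:bidual}. Conversely, if $c<F(y)$, Lemma~\ref{lem:minor} yields $(u,0)\in\N$ with $E\int ydu-EJ_{h^*}(u)\ge c$. It remains to truncate $u$. Let
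\[
A_n=\{(\omega,t)\mid|u-u^0|([0,t])\le n\},\qquad u^n=u^0+1_{A_n}(u-u^0).
\]
Then $u^n\in u^0+\M^\infty$ and, almost surely, $u^n=u$ for large $n$. Fix $\bar y\in\dom F$. By \eqref{eq:g},
\[
\gamma(u):=J_{h^*}(u)+f(\bar y)-\int\bar ydu=\int\big[\sup_xg(x)-g(\bar y)\big]d\nu
\]
has a nonnegative integrand. The pair $(g,\nu)$ associated with $u^n$ is that of $u$ on $A_n$ and that of $u^0$ elsewhere. Hence $0\le\gamma(u^n)\le\gamma(u)+\gamma(u^0)$, and this bound is integrable. Dominated convergence gives $E\int ydu^n\to E\int ydu$ and $EJ_{h^*}(u^n)\to EJ_{h^*}(u)$, which proves \eqref{eq:bidual}.

For $\tilde F$, take $h$, $\mu$ and $u$ to be zero instead. The sets $A_n$ are then predictable.
\end{proof}

The following is the main theorem; compare \cite[Theorem 13]{pt}.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ass:basic}--\ref{ass:comp}, $\hat F$ is a proper convex function on $\D$, and
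\[
\hat F^*(u,\tilde u)=E\big[J_{h^*}(u)+J_{\tilde h^*}(\tilde u)\big]\qquad\forall(u,\tilde u)\in\hat\M.
\]
We have $(u,\tilde u)\in\partial\hat F(y)$ if and only if, almost surely, $y\in D(S)$, $y_-\in D_l(\tilde S)$ and
\begin{align*}
du^a/d\mu&\in\partial h(y)\quad\mu\text{-a.e.},&
du^s/d|u^s|&\in\partial\delta_S(y)\quad|u^s|\text{-a.e.},\\
d\tilde u^a/d\tilde\mu&\in\partial\tilde h(y_-)\quad\tilde\mu\text{-a.e.},&
d\tilde u^s/d|\tilde u^s|&\in\partial\delta_{\tilde S}(y_-)\quad|\tilde u^s|\text{-a.e.}
\end{align*}
The function $\hat F$ is lower semicontinuous if and only if $\hat F^*$ is finite somewhere on $\hat\M$. This is the case if $(v\mu,\tilde v\tilde\mu)\in\hat\M$, or if $\D$ is a Banach space with dual $\hat\M$.
\end{theorem}
\begin{proof}
Properness and convexity are immediate from Assumptions~\ref{ass:basic} and~\ref{ass:comp}.

\emph{The conjugate.} Let $y,y'\in\dom\hat F$. For almost every $\omega$, Lemma~\ref{lem:paste} applies to $Z=\{y(\omega),y'(\omega)\}$. With \eqref{eq:g}, it gives
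\[
\hat f^*(u,\tilde u)\ge\left[\int ydu-f(y)\right]+\left[\int y'_-d\tilde u-\tilde f(y')\right].
\]
Take expectations, and then suprema over $y$ and $y'$. By Theorem~\ref{thm:red} and Assumption~\ref{ass:comp},
\[
\hat F^*(u,\tilde u)\ge F^*(u,0)+\tilde F^*(0,\tilde u).
\]
The reverse inequality holds because $\hat F=F+\tilde F$. The first assertion of Lemma~\ref{lem:one} now gives the formula.

\emph{The subdifferential.} Fix $\bar y\in\dom\hat F$. Under the listed conditions, the subgradient inequality for $h$ gives $F(y)\le F(\bar y)+E\int|y-\bar y|d|u|<\infty$, and likewise $\tilde F(y)<\infty$. So we may assume $y\in\dom\hat F$ in both directions. By the conjugate formula and \eqref{eq:g}, the quantity $\hat F(y)+\hat F^*(u,\tilde u)-\langle y,(u,\tilde u)\rangle$ equals
\[
E\left[\int\big[\sup_xg(x)-g(y)\big]d\nu+\int\big[\sup_x\tilde g(x)-\tilde g(y_-)\big]d\tilde\nu\right].
\]
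Thus $(u,\tilde u)\in\partial\hat F(y)$ exactly when, almost surely, $y_t$ maximizes $g_t$ for $\nu$-a.e.\ $t$ and $y_{t-}$ maximizes $\tilde g_t$ for $\tilde\nu$-a.e.\ $t$. These are the four inclusions.

\emph{Lower semicontinuity.} A proper lower semicontinuous convex function has a continuous affine minorant, so the condition is necessary. Conversely, let $\hat F^*$ be finite at $(u^0,\tilde u^0)\in\hat\M$. Then $EJ_{h^*}(u^0)$ and $EJ_{\tilde h^*}(\tilde u^0)$ are both finite. Adding \eqref{eq:bidual} to its counterpart for $\tilde F$ expresses $\hat F$ as a supremum of affine functions with slopes in $(u^0,\tilde u^0)+\hat\M^\infty\subset\hat\M$.

Finally, $\hat F^*(v\mu,\tilde v\tilde\mu)<\infty$ by Assumption~\ref{ass:basic}. Truncation as in Lemma~\ref{lem:one} shows that $\langle\cdot,(v\mu,\tilde v\tilde\mu)\rangle$ is the pointwise limit of a sequence of functionals from $\hat\M^\infty$. In the Banach case, it is therefore continuous by the Banach--Steinhaus theorem, and so it is represented by an element of $\hat\M$.
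\end{proof}

The second main result of \cite{pt}, Theorem 14 there, needs no further construction. We can drop its hypotheses that $\tilde S$ be predictable and that $\D$ consist of processes of class $(D)$. We also need $F$ to be finite at only one point, rather than on all of $\D(S)$.

\begin{theorem}\label{thm:second}
Let $h$ and $\mu$ be as in Assumption~\ref{ass:basic}, let \eqref{eq:pt} hold almost surely, and let $\dom F\ne\emptyset$. Define $\tilde S_t=\cl\{z_{t-}\mid z\in D(S)\}$ and $J_{\sigma_{\tilde S}}(\tilde u)=\int\sigma_{\tilde S}(d\tilde u/d|\tilde u|)d|\tilde u|$. Then
\[
F^*(u,\tilde u)=EJ_{h^*}(u)+EJ_{\sigma_{\tilde S}}(\tilde u)\qquad\forall(u,\tilde u)\in\hat\M.
\]
If $G(u,\tilde u):=EJ_{h^*}(u)+\delta_{\{0\}}(\tilde u)$ is finite somewhere on $\hat\M$, then $F^*$ is the lower semicontinuous hull of $G$.
\end{theorem}
\begin{proof}
Theorem~\ref{thm:red}, with $\tilde h=0$ and $\tilde\mu=0$, gives $F^*=Ef^*$. Now fix $\omega$, and take $\tilde h=\delta_{\tilde S}$ and $\tilde\mu=0$ in Section~\ref{sec:det}. Then $\hat f=f$, and \eqref{eq:pt} gives both density conditions of Theorem~\ref{thm:det}. Hence
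\[
f^*(u,\tilde u)=J_{h^*}(u)+J_{\sigma_{\tilde S}}(\tilde u).
\]
The two terms are measurable, since they equal $f^*(u,0)$ and $f^*(v\mu,\tilde u)-f^*(v\mu,0)$. Evaluating \eqref{eq:g} at an element of $\dom F$ gives each an integrable lower bound, so the expectation splits.

The function $G=F^*+\delta_{\{\tilde u=0\}}$ is convex. If it is finite somewhere, then $G^*=F$ by \eqref{eq:bidual}. Since $F$ is proper, the biconjugate theorem shows that the hull of $G$ is $G^{**}=F^*$.
\end{proof}

The finiteness conditions in Theorems~\ref{thm:main} and~\ref{thm:second} do not appear in \cite{pt}, because the proof of \cite[Lemma 12]{pt} takes $(v\mu,0)\in\hat\M$ for granted. We close by showing that they cannot be omitted.

\begin{example}\label{ex}
Let $d=1$, $\F_t=\F$ for all $t$, $\xi\in L^1\setminus L^\infty$ and $\D=\D^\infty$. Let $\mu$ be the unit mass at $T$, and let $\tilde\mu=0$.

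First take $\hat\M=\hat\M^\infty$, $h_t(x)=\xi x$, $\tilde h_0=\delta_{\{0\}}$ and $\tilde h_t=0$ for $t>0$. All hypotheses of \cite[Theorem 13]{pt} hold. The linear functional $\hat F(y)=E[\xi y_T]$ is not represented by an element of $\hat\M^\infty$, as one sees by testing it on processes that are constant in time. It is therefore discontinuous and, being linear, not lower semicontinuous.

Next take $\hat\M=\hat\M^\infty+\reals(\xi\mu,\xi\mu)$, $h_T(x)=\xi x$ and $h_t=\delta_{\{0\}}$ for $t<T$. All hypotheses of \cite[Theorem 14]{pt} hold. Here $G$ is identically $+\infty$ on $\hat\M$, whereas $F^*(\xi\mu,\xi\mu)=0$.
\end{example}

\end{document}
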